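# EXCITATION THRESHOLDS FOR DISTRIBUTED ESTIMATION WITH REGRESSORS IN KNOWN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how much excitation a network needs in order to estimate an $M\times1$ parameter vector from $T$ noisy input–output samples per node, and how accurate the estimate can be. The network and $M$ are fixed, and both noises are white and Gaussian with known variances. The regressors have sub-Gaussian-type tails and an unknown distribution that may change with $T$. Consistency theorems for total least squares require input energy growing faster than $\sqrt T$. We show that the decisive quantity is instead the information matrix $\mathcal I$ of the optimally denoised regressors. For regressors that are i.i.d. in time, $\mathcal I^{-1}$ is a local minimax lower bound. A one-pass diffusion algorithm attains it in distribution whenever $\lambda_{\min}(\mathcal I)\ge(\log T)^{M+2+\gamma}$ for some $\gamma>0$. Consistency needs only $\lambda_{\min}(\mathcal I)\ge(\log T)^{(M+3)/2+\gamma}$, even for deterministic regressors. For $M\ge2$, no algorithm can reduce these exponents below $M-1$ and $(M-1)/2$, respectively.

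*Index Terms*— noisy regressors, errors-in-variables, persistent excitation, diffusion networks, efficient estimation.

## 1 Introduction

Noise in the regression data biases a least-squares filter. Abdolee, Champagne and Sayed [1] removed this bias from diffusion LMS by subtracting the known noise contribution from each local cost; see also [2], and [3, 4] for recursive and total least-squares (TLS) counterparts. These works analyze particular algorithms. They do not determine how weak the input may become before learning is impossible, or what accuracy is best possible.

The known consistency theorems for TLS require the smallest eigenvalue of the input energy matrix to grow faster than $\sqrt T$ [5, 6]. Efficient estimators for a scalar regressor at one node were constructed in [7, 8]. There the input distribution is fixed, so the information grows linearly in $T$ and weak excitation does not arise.

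In this work, we address both questions for a fixed network, known Gaussian noises and unknown light-tailed regressors. Let $\Lambda$ be the smallest eigenvalue of the matrix $\mathcal I$ in (6). For i.i.d. regressors, the values of $\Lambda$ at which a single algorithm can guarantee consistency and efficiency are

$$(\log T)^{M/2+O(1)}\qquad\text{and}\qquad(\log T)^{M+O(1)},$$

where the $O(1)$ terms do not depend on $M$ (Theorems 2–4). Above the second threshold, ignorance of the input distribution costs nothing relative to the bound of Theorem 1. Section 5 gives inputs for which the error decays polynomially in $T$, although every estimator based on the sample covariance is inconsistent.

Several ingredients come from earlier work. For one node and a fixed distribution, the efficiency bound is of the classical type in [7, 8]. Stein's identity [9] is used to locate a signal subspace in non-Gaussian component analysis [10, 11]. Omitting diagonal terms is the jackknife of [12], and a pair of thresholds also occurs with many weak instruments [13]. Polylogarithmic regret bounds are known for denoising itself [14], and the weighted polynomial approach in Lemma 1 follows an idea of [15]. Without a correctly specified linear model, denoising does not improve on the classical correction [16]. The contributions here are the thresholds, their converses, and efficiency that holds uniformly down to polylogarithmic information.

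*Notation:* All data are real. Regressors are rows and other vectors are columns. We write $\ell=\log T$ and $L=\log\log T$. The symbol $\succeq$ denotes the semidefinite order, and $\phi$ is the standard Gaussian density.

## 2 Stand-Alone Filtering

Consider first one node that observes $z=u+n$ and $d=uw^o+v$, with $n\sim\mathcal N(0,\sigma_n^2I_M)$ and $v\sim\mathcal N(0,\sigma_v^2)$. Let $D=M+1$ and write

$$x=\mathrm{col}\{z^{\mathsf T}/\sigma_n,\ d/\sigma_v\}=\xi+g,\qquad g\sim\mathcal N(0,I_D),\tag{1}$$

where $\xi$ is the noise-free part. Introduce

$$B=\sigma_n[\,I_M\ \ 0\,],\qquad q(w)=\mathrm{col}\{-\sigma_nw,\ \sigma_v\},\qquad s(w)=\|q(w)\|.$$

Then $Bx=z^{\mathsf T}$ and $q(w)^{\mathsf T}x=d-zw$. Moreover, $\xi$ lies in the hyperplane orthogonal to $q^o=q(w^o)$.

Up to a constant, the compensated cost of [1] is $q(w)^{\mathsf T}\mathrm E[xx^{\mathsf T}-I]q(w)$. It treats all samples alike, including those that are almost pure noise. The compensation can instead be localized. For a smooth window $\psi(x)$ that is bounded together with its first two derivatives, define

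$$Y=\psi x-\nabla\psi,\qquad Z=\psi(xx^{\mathsf T}-I)-x\nabla\psi^{\mathsf T}-\nabla\psi\,x^{\mathsf T}+\nabla^2\psi.\tag{2}$$

Gaussian integration by parts gives

$$\mathrm EY=\mathrm E[\psi\xi],\qquad \mathrm EZ=\mathrm E[\psi\xi\xi^{\mathsf T}].\tag{3}$$

Both means are annihilated by $q^o$, whatever the window. The choice $\psi=1$ in $Z$ recovers [1].

Many narrow windows give access to the denoiser $m(x)=\mathrm E[\xi|x]$. This function depends on $x$ only through its projection on the hyperplane, because the likelihood ratio $\exp(\xi^{\mathsf T}x-\|\xi\|^2/2)$ does. The denoised regressor $\hat u=(Bm)^{\mathsf T}=\mathrm E[u|z,d]$ satisfies

$$\mathrm E(\hat uh)^2=\sup_f\ \mathrm E\big[2f(x)\,uh-f(x)^2\big],\qquad h\in\mathbb R^M.\tag{4}$$

## 3 Locally Compensated Diffusion

A connected network of $N$ nodes observes, for $i=1,\dots,T$,

$$d_k(i)=u_{k,i}w^o+v_k(i),\qquad z_{k,i}=u_{k,i}+n_{k,i}.\tag{5}$$

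We make two assumptions.

**(A1)** The noises are as in Section 2, with known positive variances $\sigma_{n,k}^2$ and $\sigma_{v,k}^2$. They are independent over time and space, of each other, and of the regressors.

**(A2)** The regressors are independent over time and space; deterministic sequences are allowed. Let $G_k$ be the time average of their distributions at node $k$. For a constant $A\ge1$, we have $\|w^o\|\le A$ and

$$\mathrm E_{G_k}\big[\|u\|^2\,\mathbf 1\{\|u\|>A\sqrt\ell\}\big]\le AT^{-2}.$$

Every fixed sub-Gaussian distribution satisfies (A2) for some $A$. The *i.i.d. case* is the one in which all regressors at node $k$ have distribution $G_k$.

An *instance* consists of $w^o$ and the regressor distributions. It may vary arbitrarily with $T$, so the limits below are uniform over instances. Constants $C$ depend only on $M$, $N$, $A$ and the variances.

Let $\hat u_k$ be the denoised regressor under $G_k$, and let $s_k=s_k(w^o)$. Define

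$$\mathcal I=T\sum_{k=1}^N\frac{\mathrm E[\hat u_k^{\mathsf T}\hat u_k]}{s_k^2},\qquad \Lambda=\lambda_{\min}(\mathcal I).\tag{6}$$

If $\lambda_u$ is the smallest eigenvalue of $\sum_{k,i}\mathrm E\,u_{k,i}^{\mathsf T}u_{k,i}$, then linear choices of $f$ in (4) give $\Lambda\ge\lambda_u^2/(C(\lambda_u+T))$. A polylogarithmic condition on $\Lambda$ therefore covers the $\sqrt T$ condition, up to logarithmic factors.

The algorithm uses a grid of mesh $\delta=1/(\sqrt\ell L^2)$. Fix a smooth 1-periodic function $\psi_0$ with values in $[0,1]$ that vanishes near the integers and equals one on $[1/L,1-1/L]$. We require $|\psi_0'|\le CL$ and $|\psi_0''|\le CL^2$. For a $p\times D$ matrix $Q$ with orthonormal rows, define the cell and the window by

$$c(x)=\lfloor Qx/\delta\rfloor\in\mathbb Z^p,\qquad \psi(x)=\prod_{j=1}^p\psi_0\big((Qx)_j/\delta\big).$$

---

**Algorithm 1** Locally compensated diffusion

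Each stage uses a set of samples, matrices $Q_k$ and weights $\omega_k$.

*Adaptation.* Node $k$ computes (2) for each sample. With $n_c$ samples in cell $c$, it forms

$$\Phi_k=\sum_{c:\,n_c>0}\frac1{n_c}\Big(\sum_{i\ne j\in c}Y_iY_j^{\mathsf T}+\sum_{i\in c}Z_i\Big).\tag{7}$$

*Combination.* The nodes average $\omega_kB_k\Phi_kB_k^{\mathsf T}$ and $\omega_kB_k\Phi_kq_k(0)$ over the network. Each then solves the following linear system, returning zero if it is singular:

$$\sum_k\omega_kB_k\Phi_kq_k(w)=0.\tag{8}$$

*Stage 1.* Use the first $\lfloor T/L\rfloor$ samples, $Q_k=I_D$ and $\omega_k=1$. Call the solution $\bar w$.

*Stage 2.* Use the remaining samples and $\omega_k=s_k^{-2}(\bar w)$. Let the rows of $Q_k$ span $q_k(\bar w)^\perp$. Call the solution $\check w$.

*Output* $\hat w=\check w$ if $\|\check w-\bar w\|\le1/\ell$, and $\hat w=\bar w$ otherwise.

---

An isolated sample receives a windowed form of the compensation in [1], while samples that share a cell denoise one another. Each cell stores $n_c$, $\sum Y_i$ and $\sum(Z_i-Y_iY_i^{\mathsf T})$. The algorithm thus makes one pass at $O(M^2)$ operations per sample, and it does not use $G_k$ or $A$.

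We analyze exact network averages. These are the limits of repeated neighborhood combinations with a primitive doubly stochastic matrix, such as the Metropolis matrix.

## 4 Performance Analysis

We first derive the lower bound. We then show that the grid retains almost all of the information, prove consistency and efficiency, and finally show that the thresholds are nearly sharp.

### 4.1 A Lower Bound on Accuracy

In this subsection only, the regressors may have any joint distribution with finite second moments. Let

$$\mathcal I^*=\sum_{k,i}s_k^{-2}\,\mathrm E[\hat u_{k,i}^{\mathsf T}\hat u_{k,i}],\qquad \hat u_{k,i}=\mathrm E[u_{k,i}\,|\,\text{all data}].$$

In the i.i.d. case, $\mathcal I^*=\mathcal I$.

Fix $h\ne0$ and let $w_\tau=w^o+\tau h$. The unit normal $\theta_k(\tau)=q_k(w_\tau)/s_k(w_\tau)$ moves on a great circle, with speed proportional to $s_k^{-2}(w_\tau)$. Let $O_k(\tau)$ be the rotation in the plane of that circle that takes $\theta_k(0)$ to $\theta_k(\tau)$.

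Define *instance $\tau$* by the parameter $w_\tau$ and the noise-free vectors $\xi^\tau_{k,i}=O_k(\tau)\xi_{k,i}$. The noise is isotropic, so its data and posterior means $m^\tau_{k,i}$ are distributed as the rotated data and posterior means of instance $0$.

Since $\dot\xi^\tau=-(\dot\theta^{\mathsf T}\xi^\tau)\theta$, the score of this family is

$$-\sum_{k,i}(\dot\theta_k^{\mathsf T}m^\tau_{k,i})(\theta_k^{\mathsf T}x_{k,i}).$$

The second factors are independent standard normal variables. They are also independent of the projections of the data on the hyperplanes, which determine the first factors. The Fisher information is therefore $\sum_{k,i}\mathrm E(\dot\theta_k^{\mathsf T}m_{k,i}^\tau)^2$.

At $\tau=0$ we have $\dot\theta_k^{\mathsf T}m_{k,i}=-\hat u_{k,i}h/s_k$. At other $\tau$, this quantity is multiplied by $s_k^2/s_k^2(w_\tau)$. Let $\kappa=\max_k\sigma_{n,k}/\sigma_{v,k}$, so that $|d\log s_k(w_\tau)/d\tau|\le\kappa\|h\|$. The Fisher information is then at most $e^{4\kappa|\tau|\|h\|}h^{\mathsf T}\mathcal I^*h$.

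We now use a truncated form of the van Trees argument [17]. Draw $\tau$ from the density $r^{-1}\cos^2(\pi\tau/2r)$ on $[-r,r]$, whose Fisher information is $\pi^2/r^2$. Let $\hat\tau$ be any estimator and let $t>0$. Clip $\hat\tau-\tau$ to $[-t,t]$, multiply by the joint score, and integrate by parts in $\tau$. The result is $\mathrm P(|\hat\tau-\tau|<t)$, so Cauchy–Schwarz gives

$$\mathrm P(|\hat\tau-\tau|<t)^2\le\Big(e^{4\kappa r\|h\|}h^{\mathsf T}\mathcal I^*h+\frac{\pi^2}{r^2}\Big)\,\mathrm E\min\{(\hat\tau-\tau)^2,t^2\}.\tag{9}$$

**Theorem 1.** *Assume (A1) and the i.i.d. case. Let $\tilde w$ be any estimator, possibly centralized.*

*(a) Let $h$ be a unit eigenvector of $\mathcal I$ for $\Lambda$. For each $t>0$, there is $|\tau|\le1$ such that*

$$\mathrm P_\tau(\|\tilde w-w_\tau\|<t)\le t\,(e^{4\kappa}\Lambda+\pi^2)^{1/2}.$$

*(b) Suppose $\Lambda\to\infty$. For $a\ne0$, let $h=\mathcal I^{-1}a/(a^{\mathsf T}\mathcal I^{-1}a)^{1/2}$. For all $r>0$ and $t\ge1$,*

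$$\liminf_{T\to\infty}\ \sup_{|\tau|\le r}\mathrm E_\tau\min\Big\{\frac{(a^{\mathsf T}(\tilde w-w_\tau))^2}{a^{\mathsf T}\mathcal I^{-1}a},\,t^2\Big\}\ge\frac{(1-t^{-2})^2}{1+\pi^2/r^2}.$$

*Proof.* Part (a) is (9) with $r=1$. In (b), $h^{\mathsf T}\mathcal Ih=1$ and $\|h\|\le\Lambda^{-1/2}$. Take $\hat\tau=a^{\mathsf T}(\tilde w-w^o)/a^{\mathsf T}h$. If the expectation in (9) exceeds one, the bound is immediate. Otherwise Markov's inequality gives $\mathrm P(|\hat\tau-\tau|<t)\ge1-t^{-2}$, and (9) applies. ∎

The right side in (b) tends to one as $r,t\to\infty$. The rotated instances remain i.i.d., and they inherit (A2) with a larger $A$. The velocity formula gives $\|\hat u^\tau-\hat u\|\le C|\tau||\hat uh|$, so in (b) their information matrices are $(1+o(1))\mathcal I$.

### 4.2 Information Retained by the Grid

Assume (A1) and (A2) from now on. Replace every regressor of norm above $A\sqrt\ell$ by zero. This alters the data with probability $O(1/T)$.

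It also changes (4) by only $O(T^{-2})\|h\|^2$. Indeed, (4) is subadditive in the underlying measure, which bounds it from above by its value for the part inside the ball plus the tail energy. For the reverse bound, use the maximizer for that part, which is bounded by $A\sqrt\ell\|h\|$. Thus $\mathcal I$ changes by $O(1/T)$, and we may assume

$$\|\xi\|\le R=C\sqrt\ell.$$

Because the information may be extremely small, we need a *relative* bound on the roughness of a denoiser.

**Lemma 1.** *Let $(\zeta,\chi)\in\mathbb R^p\times\mathbb R$ be random, with $p\le D$ and $\|\zeta\|,|\chi|\le R$. Let $y$ be $\zeta$ plus independent standard Gaussian noise, and let $f(y)=\mathrm E[\chi|y]$. Then*

$$\mathrm E\|\nabla f\|^2\le C\ell L^2\,(\mathrm Ef^2+T^{-2}).$$

*Proof.* Write $f=F/U$, where

$$U(y)=\mathrm E\,e^{\zeta^{\mathsf T}y-\|\zeta\|^2/2},\qquad F(y)=\mathrm E\,\chi e^{\zeta^{\mathsf T}y-\|\zeta\|^2/2}.$$

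The density of $y$ is $U\phi$, and $\|\nabla\log U\|\le R$. Let $\|\cdot\|_*$ be the $L^2$ norm with weight $\phi/U$. Then

$$\mathrm Ef^2=\|F\|_*^2,\qquad(\mathrm E\|\nabla f\|^2)^{1/2}\le\|\nabla F\|_*+R\|F\|_*.$$

Let $P$ be the Taylor polynomial of $F$ of degree $J\ge R^2$. The exponential series gives

$$|F-P|\le\frac{R(R\|y\|)^{J+1}e^{R\|y\|}}{(J+1)!},\qquad\|\nabla F-\nabla P\|\le\frac{R^2(R\|y\|)^Je^{R\|y\|}}{J!}.$$

Since $1/U\le e^{R\|y\|+R^2/2}$, Cauchy–Schwarz and Gaussian moment bounds show that both remainders have squared norm at most $e^{CR^2}(CR^2/J)^J$. This is below $T^{-2}$ when $J=\lceil C_0\ell\rceil$ and $C_0$ is large. It remains to prove $\|\nabla P\|_*\le C\sqrt\ell L\|P\|_*$.

On a line parallel to a coordinate axis, the weight is $e^{-V(t)}$, where $V'(t)=t+V_1(t)$ and $|V_1|\le R$. Let $\pi_0,\dots,\pi_J$ be its orthonormal polynomials. Integration by parts gives $\langle tV'\pi_j,\pi_j\rangle=2j+1$, and hence $\|t\pi_j\|\le R+\sqrt{2j+1}$.

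It also gives $\langle\pi_j',\pi_i\rangle=\langle V'\pi_j,\pi_i\rangle$ for $i<j$, while $\langle\pi_j',\pi_i\rangle=0$ for $i\ge j$. The matrix of differentiation is therefore the strictly upper triangular part of multiplication by $t+V_1$.

The contribution of $t$ has one nonzero diagonal, so its norm is at most $R+\sqrt{2J+1}$. For $V_1$, split the triangle dyadically into $\lceil\log_2(J+1)\rceil$ levels. Each level consists of submatrices with disjoint rows and columns, and so has norm at most $R$. The total norm is at most $C\sqrt\ell L$. Integrating over lines and summing over coordinates finishes the proof. ∎

Fix a node and a stage, drop the index $k$, and put $y=Qx$. Choose a ball of radius $C\sqrt\ell$ that each sample of $y$ leaves with probability at most $T^{-3}$. Call a cell *central* if it meets this ball. There are at most $K=C(\ell L^2)^p$ central cells.

Set $\psi=0$ on all other cells. This alters the algorithm with probability $O(T^{-2})$. With $\beta=\sqrt\ell L^3$, every sample now satisfies

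$$\mathrm E\big[\|Y\|^4+\|Z\|_F^2\,\big|\,c\big]\le C\beta^4.\tag{10}$$

In Stage 2, one coordinate of $x$ is not confined by the cell. It is a variable bounded by $R$ plus an independent standard normal, so (10) still holds.

Under the averaged distribution $G$, define $m_c=\mathrm E[\psi\xi\,|\,c]$.

**Lemma 2.** *In Stage 1, and in Stage 2 conditionally on any $\bar w$ with $\|\bar w-w^o\|\le1/\ell$, every $h\in\mathbb R^D$ satisfies*

$$\mathrm E(h^{\mathsf T}m_c-h^{\mathsf T}m)^2+\mathrm E(\psi h^{\mathsf T}m_c-h^{\mathsf T}m)^2\le\frac CL\big(\mathrm E(h^{\mathsf T}m)^2+T^{-2}\|h\|^2\big).$$

*Proof.* Take $\|h\|=1$, and let $f(y)=\mathrm E[h^{\mathsf T}\xi|y]$. On a central cell, the log-density of $y$ has gradient at most $C\sqrt\ell$. The density thus varies there by a factor of at most two, and $\mathrm E[1-\psi|c]\le C/L$.

The Poincaré inequality on cubes and Lemma 1 bound the total within-cell variance of $f$, over central cells, by

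$$C\delta^2\,\mathrm E\|\nabla f\|^2\le CL^{-2}(\mathrm Ef^2+T^{-2}).$$

The other cells contribute at most $R^2T^{-3}$ to $\mathrm Ef^2$. Since $h^{\mathsf T}m_c=\mathrm E[\psi f|c]$, the assertion follows with $f$ in place of $h^{\mathsf T}m$. In Stage 1, these two functions coincide.

In Stage 2, $f=\mathrm E[h^{\mathsf T}m|y]$. Let $\bar\theta$ and $\theta^o$ be the unit normals for $\bar w$ and $w^o$. Then $\|\bar\theta-\theta^o\|\le C/\ell$, and so $|\bar\theta^{\mathsf T}\xi|\le CR/\ell$. Given $y$, the negative log-density of $\bar\theta^{\mathsf T}x$ has second derivative

$$1-\mathrm{Var}(\bar\theta^{\mathsf T}\xi\,|\,x)\ge\tfrac12.$$

A density with this property satisfies $\mathrm{Var}(\varphi)\le2\mathrm E(\varphi')^2$ for smooth $\varphi$ [18]. Since $m$ is constant in the direction $\theta^o$,

$$\mathrm E(h^{\mathsf T}m-f)^2\le C\ell^{-2}\,\mathrm E\|\nabla(h^{\mathsf T}m)\|^2.$$

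Another application of Lemma 1 completes the proof. ∎

### 4.3 Convergence in Probability

Consider a stage with $T'$ samples whose averaged distributions are the $G_k$. Put $\mathcal I'=(T'/T)\mathcal I$ and $\Lambda'=\lambda_{\min}(\mathcal I')$, and assume $\Lambda'/(\beta^2\sqrt K)\to\infty$.

Conditionally on their cell labels $c_i$, the samples remain independent. Define

$$\nu_i=\mathrm E[Y_i|c_i],\qquad S_i=\mathrm E[Z_i|c_i],\qquad\varepsilon_i=Y_i-\nu_i,$$

and let $\bar\nu_c$ be the average of the $\nu_i$ in cell $c$. Applying (3) to the smooth window $\psi\mathbf 1_c$ gives $\nu_i=\mathrm E[\psi\xi_i|c_i]$ and $S_i=\mathrm E[\psi\xi_i\xi_i^{\mathsf T}|c_i]$. Hence $\nu_i^{\mathsf T}q^o=0$, $S_iq^o=0$ and $S_i\succeq\nu_i\nu_i^{\mathsf T}$.

Expanding (7), we obtain

$$\Phi=\sum_cn_c\bar\nu_c\bar\nu_c^{\mathsf T}+\Psi+\sum_i\big(\bar\nu_{c_i}\varepsilon_i^{\mathsf T}+\varepsilon_i\bar\nu_{c_i}^{\mathsf T}\big)+\Delta,\tag{11}$$

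where

$$\Psi=\sum_c\frac1{n_c}\sum_{i\in c}(S_i-\nu_i\nu_i^{\mathsf T}),$$

$$\Delta=\sum_c\frac1{n_c}\Big[\sum_{i\ne j\in c}\varepsilon_i\varepsilon_j^{\mathsf T}+\sum_{i\in c}\big(Z_i-S_i-\nu_i\varepsilon_i^{\mathsf T}-\varepsilon_i\nu_i^{\mathsf T}\big)\Big].$$

The cell terms of $\Delta$ are conditionally independent and centered. By (10), each has second moment at most $C\beta^4$. Therefore

$$0\preceq\Psi\preceq KR^2I,\qquad\Psi q^o=0,\qquad\mathrm E\big[\|\Delta\|_F^2\,\big|\,\text{labels}\big]\le CK\beta^4.\tag{12}$$

Equation (8) reads $H(w-w^o)=b$, where

$$H=\sum_k\omega_kB_k\Phi_kB_k^{\mathsf T},\qquad b=\sum_k\omega_kB_k\Big(\sum_i\bar\nu_{c_i}\,q_k^{o\mathsf T}Y_i+\Delta_kq_k^o\Big).\tag{13}$$

Let $H_0$ be the part of $H$ that comes from the first term of (11). To bound it from below, expand $\sum_cn_c(\bar\nu_c-m_c)(\bar\nu_c-m_c)^{\mathsf T}\succeq0$. This gives

$$\sum_cn_c\bar\nu_c\bar\nu_c^{\mathsf T}\succeq W:=\sum_i\big(m_{c_i}\nu_i^{\mathsf T}+\nu_im_{c_i}^{\mathsf T}-m_{c_i}m_{c_i}^{\mathsf T}\big),$$

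with equality in the i.i.d. case, where $\nu_i=m_{c_i}$.

The summands of $W$ are independent. The form $h^{\mathsf T}Wh$ has mean $T'\mathrm E(h^{\mathsf T}m_c)^2$, and its variance is at most $9R^2\|h\|^2$ times that mean. Take $h=B_k^{\mathsf T}\mathcal I'^{-1/2}e$ for a unit vector $e$, so that $\|h\|^2\le C/\Lambda'$. Lemma 2, Chebyshev's inequality and polarization give

$$\mathcal I'^{-1/2}\Big(\sum_ks_k^{-2}B_kW_kB_k^{\mathsf T}\Big)\mathcal I'^{-1/2}\to I_M\quad\text{in probability}.\tag{14}$$

The same argument proves (14) with $\sum_i\psi_i^2m_{c_i}m_{c_i}^{\mathsf T}$ in place of $W$. In particular, $H_0\succeq\mathcal I'/C$ with probability tending to one.

The matrix $H_0$ is determined by the labels. Taking conditional second moments in (11) and (13) yields

$$H_0^{-1/2}HH_0^{-1/2}=I+\tilde\Psi+O_P\Big(\frac\beta{\sqrt{\Lambda'}}+\frac{\beta^2\sqrt K}{\Lambda'}\Big),\tag{15}$$

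$$\|H_0^{-1/2}b\|=O_P\Big(\beta+\beta^2\sqrt{K/\Lambda'}\Big).$$

Here $\tilde\Psi\succeq0$ is the normalized contribution of the matrices $\Psi_k$, and $\|\tilde\Psi\|=O_P(KR^2/\Lambda')$.

The term $\tilde\Psi$ need not be small. It can only increase $H$, however, and $\Psi$ does not enter $b$. This is why $\sqrt K$, rather than $K$, governs consistency. We conclude that

$$\|w-w^o\|=O_P\big(\beta/\sqrt{\Lambda'}+\beta^2\sqrt K/\Lambda'\big).$$

In Stage 1 we have $p=M+1$, and $\Lambda'\ge\Lambda/(2L)$ in both cases of the following theorem, which is thereby proved.

**Theorem 2.** *Assume (A1), (A2) and $\Lambda\ge(\log T)^{(M+3)/2+\gamma}$ for a fixed $\gamma>0$. Run Stage 1 on the whole record or, in the i.i.d. case, as in Algorithm 1. Then*

$$\|\bar w-w^o\|=O_P\Big(L^4\sqrt{\ell/\Lambda}+L^{M+8}\,\ell^{(M+3)/2}/\Lambda\Big)=o_P(1).$$

*In the i.i.d. case, the output $\hat w$ is therefore also consistent.*

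### 4.4 Asymptotic Efficiency

Now take the i.i.d. case, with $\Lambda\ge\ell^{M+2+\gamma}$. Theorem 2 gives $\|\bar w-w^o\|=o_P(1/\ell)$. Condition on the first-stage data, on the event $\|\bar w-w^o\|\le1/\ell$.

In Stage 2 we have $p=M$, $T'/T\to1$, $\omega_ks_k^2\to1$ and $K\beta^4=o(\Lambda)$. Equations (14) and (15) give $\mathcal I^{-1/2}H\mathcal I^{-1/2}\to I_M$ in probability. By (12), the contribution of $\Delta$ to $\mathcal I^{-1/2}b$ is $o_P(1)$.

For the remaining term of $b$, put $\bar q=q(\bar w)$. The window is constant in the direction $\bar q$, so

$$q^{o\mathsf T}Y=\psi\,\bar q^{\mathsf T}g+(q^o-\bar q)^{\mathsf T}(\psi g-\nabla\psi).$$

Given the cell, the last term is centered by (3). Its second moment is at most $C\beta^2/\ell^2=o(1)$, so it contributes $o_P(1)$ to $\mathcal I^{-1/2}b$. Thus

$$\mathcal I^{-1/2}b=\mathcal I^{-1/2}\sum_k\omega_kB_k\sum_i\psi_i\,m_{c_i}\,\bar q_k^{\mathsf T}g_{k,i}+o_P(1).$$

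The variables $\bar q_k^{\mathsf T}g_{k,i}$ are independent and $\mathcal N(0,1/\omega_k)$. They are independent of all the projections $Q_kx_{k,i}$, which determine their coefficients. Given these projections, the leading term is exactly Gaussian, and its covariance tends to $I_M$ by the second form of (14).

Finally, $\check w-w^o=O_P(\Lambda^{-1/2})=o_P(1/\ell)$, so $\hat w=\check w$ with probability tending to one. We have proved the main result.

**Theorem 3.** *Assume (A1), (A2) and the i.i.d. case. If $\Lambda\ge(\log T)^{M+2+\gamma}$ for a fixed $\gamma>0$, then Algorithm 1 satisfies*

$$\mathcal I^{1/2}(\hat w-w^o)\Rightarrow\mathcal N(0,I_M).$$

The convergence is uniform over instances, so it also holds along the families of Theorem 1(b). Algorithm 1 therefore attains that bound as $r,t\to\infty$.

### 4.5 Sharpness of the Thresholds

Let $M\ge2$. We hide the information about the last coefficient in many weak components with unknown signs. Only node 1 receives a nonzero input.

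Let $\zeta$ be uniform on $[-1,1]^{M-1}$, and let $y$ be $\zeta$ plus standard Gaussian noise. For a polynomial $P$ of degree at most $J$, put $\bar P(y)=\mathrm E[P(\zeta)|y]$.

Expansion in Legendre polynomials shows that the absolute coefficients of $P$ sum to at most $C^J\|P\|_2$. Replace each monomial by the corresponding Hermite polynomial. This gives $\tilde P$ with $\mathrm E[\tilde P(y)|\zeta]=P(\zeta)$ and $\|\tilde P\|_2\le J^{CJ}\|P\|_2$. From $\|P\|_2^2=\mathrm E[\bar P\tilde P]$ we obtain

$$\|P\|_\infty\le J^{CJ}\|\bar P\|_2.$$

Take $J=\lfloor c_0\ell/L\rfloor$, with $c_0$ small enough that $J^{CJ}\le T^{1/20}$. The even polynomials of degree at most $J$ form a space of dimension $K_0\asymp K_*$, where

$$K_*=(\ell/L)^{M-1}.$$

Choose a basis $P_j$ for which the $\bar P_j$ are orthonormal. Then $|P_j|\le T^{1/20}$ on the cube.

For $1\le\lambda\le K_*$ and $\epsilon\in[-1,1]^{K_0}$, set

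$$\rho^2=\frac\lambda{TK_0},\qquad S=\rho\sum_j\epsilon_jP_j(\zeta),\qquad u=\sigma_{n,1}[\,\zeta^{\mathsf T}\ \ S\,],\qquad w^o=0.$$

For large $T$, $|S|\le T^{-0.4}$. The informative coordinates of $x$ are $y$ and $y'=S+\text{noise}$. Observing $y'$ tilts the posterior of $\zeta$ by a factor between $\exp(\pm2T^{-0.4}(1+|y'|))$. For bounded $\varphi$, it follows that

$$\big\|\mathrm E[\varphi(\zeta)|y,y']-\mathrm E[\varphi(\zeta)|y]\big\|_4\le CT^{-0.4}\|\varphi\|_\infty.\tag{16}$$

*Fixed signs.* For $\epsilon\in\{\pm1\}^{K_0}$, (16) gives $T\,\mathrm E(\mathrm E[S|x])^2=\lambda(1+o(1))$. The symmetry $\zeta\mapsto-\zeta$ makes $\mathcal I$ block diagonal, and its first block is at least $(T/C)I$ by (4). Hence $\Lambda\asymp\lambda$.

This remains true under the rotations of Section 4.1 with $h=e_M$ and $|\tau|\le1$. They preserve the spectrum of $\mathrm E\,mm^{\mathsf T}$, and $B$ is uniformly bi-Lipschitz on the rotated hyperplanes.

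*Random signs.* Now draw the signs independently and uniformly, once for the whole record. Let $\hat\epsilon=\mathrm E[\epsilon|\text{data}]$. By (16) and the tower property,

$$\mathrm E[S_i|\text{data}]=\rho\sum_j\hat\epsilon_j\bar P_j(y_i)$$

up to an $L^2$ error of $CT^{-0.8}$. The Gram matrix of the $\bar P_j$ over the $T$ samples differs from $TI$ by at most $K_0T^{0.55}$ in expected Frobenius norm. Since $\|\hat\epsilon\|^2\le K_0$,

$$e_M^{\mathsf T}\mathcal I^*e_M\le C\frac\lambda{K_0}\,\mathrm E\|\hat\epsilon\|^2+o(1).\tag{17}$$

The one-sample score for $\epsilon_j\in[-1,1]$ is $\rho\,\mathrm E[P_j(\zeta)(y'-S)|y,y']$. By (16), it equals $\rho(y'\bar P_j(y)+o(1))$ in $L^2$, so its second moment is at most $2\rho^2$.

Fix the other signs, and let $p_\pm$ be the densities of the whole record for $\epsilon_j=\pm1$. Integrating the score bound and using subadditivity of squared Hellinger distance over samples, we obtain

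$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le2T\rho^2.$$

The left side is the second moment of the posterior mean of $\epsilon_j$ when the other signs are revealed. Jensen's inequality therefore gives $\mathrm E\hat\epsilon_j^2\le2\lambda/K_0$, and (17) is at most $C\lambda^2/K_0+o(1)$.

Apply (9) with $h=e_M$ and $r=1$. The resulting bound is an average over $\tau$ and the signs, so at least one fixed choice satisfies it. This proves the following converse.

**Theorem 4.** *Assume (A1), let $M\ge2$, and let $T$ be large. For every estimator $\tilde w$, every $\lambda\in[1,K_*]$ and every $t>0$, there is an i.i.d. instance with $\|w^o\|\le1$, $\|u_{k,i}\|\le C$ and $\lambda/C\le\Lambda\le C\lambda$, such that*

$$\mathrm P(\|\tilde w-w^o\|<t)\le Ct\big(1+\lambda/\sqrt{K_*}\big).$$

Taking $\lambda=\sqrt{K_*}$ rules out uniform consistency at $\Lambda\asymp(\ell/L)^{(M-1)/2}$. Taking $\lambda\to\infty$ with $\lambda=o(K_*)$ rules out even a uniform error of $O_P(\Lambda^{-1/2})$. The best exponents of $\log T$ therefore lie in

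$$\Big[\frac{M-1}2,\ \frac{M+3}2\Big]\ \text{ for consistency},\qquad[M-1,\ M+2]\ \text{ for efficiency}.$$

## 5 Examples

We evaluate the theory analytically in three i.i.d. cases with unit noise variances.

*Spatial diversity.* Let $N=M$ and $w^o=0$. Suppose node $k$ excites only coordinate $k$, with a Gaussian input of variance $\sigma_u^2$. Algorithm 1 has asymptotic variance $(1+\sigma_u^2)/(T\sigma_u^4)$ per coordinate. Minimizing the pooled empirical version of the cost in [1] gives $(M+\sigma_u^2)/(T\sigma_u^4)$. The ratio approaches $M$ as $\sigma_u^2\to0$.

*A weak nonlinear term.* Let $N=1$ and $u=[\,\alpha\ \ \rho(\alpha^2-1)\,]$, where $\alpha\sim\mathcal N(0,1)$ and $\rho\le\ell^{-1/2}$. Taking $f$ in (4) from the span of $z_1$ and $z_1^2-2$ shows that $\Lambda\asymp T\rho^2$. Theorem 2 gives consistency once $T\rho^2\ge\ell^{5/2+\gamma}$. The condition in [5, 6] is $T\rho^2\gg\sqrt T$.

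*Rare bursts.* Let $M=N=1$, $1/2<b<1$ and $r>0$. With probability $\eta=T^{-b}$, the vector $\xi$ has length $a=\sqrt{2r\ell}$ and a random sign. Otherwise it is zero. Then

$$\Lambda\asymp T\int\frac{(\eta a\,e^{-a^2/2}\sinh ay)^2}{1-\eta+\eta e^{-a^2/2}\cosh ay}\,\phi(y)\,dy.$$

For $y\ge1$, the fraction equals $\min\{X,X^2\}$ up to logarithmic factors, where $X=\eta e^{ay-a^2/2}$. Substituting $y=t\sqrt{2\ell}$ and maximizing the exponent over $t$ gives $\Lambda=T^{\mu+o(1)}$, with

$$\mu=\begin{cases}1-2b+2r,&r\le b/3,\\ 1-(b+r)^2/(4r),&b/3\le r\le b,\\ 1-b,&r\ge b.\end{cases}$$

If $\mu>0$, Algorithm 1 is efficient, with error of order $T^{-\mu/2+o(1)}$. If $\mu<0$, Theorem 1(a) rules out uniform consistency. The curve $\mu=0$ is the sparse detection boundary of [19, 20].

In contrast, the sample covariance is uninformative throughout this example. The input energy $\mathcal E=\sum_i\|\xi_i\|^2$ is $o_P(\sqrt T)$. The statistic $\sum_ix_ix_i^{\mathsf T}$ is invariant under orthogonal transformations of the time index. Given $\mathcal E$, we may thus take the input to be uniform on a sphere in $\mathbb R^T$.

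The chi-square divergence from pure noise is then at most $\exp(\mathcal E^2/2T)-1$, which tends to zero in probability. Hence TLS, bias-compensated least squares and every other function of the sample covariance are inconsistent here, even when $\mu>0$.

## 6 Conclusion

For a fixed network with known Gaussian noises and light-tailed i.i.d. regressors, the attainable accuracy is determined by the information in the denoised regressors. Localized bias compensation reaches this accuracy without knowing the input distribution, as soon as that information exceeds a power of $\log T$. Both the consistency and the efficiency exponents are determined up to additive constants; their exact values remain open.

The results assume Gaussian output noise of known variance, which [1] does not require. The algorithm stores up to $(\log T)^{M+1+o(1)}$ cells, so it does not have the memory cost of LMS. Its guarantees hold in probability and in distribution, and they do not cover tracking or shift-structured regressor noise.
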